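# Worst-Case Mixing Time of the SGFusion Dendrogram Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGFusion is a federated learning algorithm that arranges $n$ geographical zones in a dendrogram by running a Metropolis chain until convergence. Its complexity analysis leaves the number of steps unspecified. This paper bounds that number from both sides. Suppose the zones have at most $q$ distinct label histograms, with diameter $\Delta$ in a fixed $\ell_p$ norm, $p<\infty$. We prove that the chain always mixes within $\exp(O(q(1+\Delta)\log^2 n))$ steps. For large $q\le n$ and $\Delta\ge C\log(q\log n)$, we construct histograms on which it needs $\exp(\Omega(q\Delta))$ steps from its worst start. Thus count histograms with only $O(\log\log n)$ records per zone can force superpolynomial mixing time. Unless NP has randomized subexponential algorithms, no other sampler or initialization achieves polynomial time in this regime. The lower bounds need a growing diameter and do not cover normalized histograms at the original temperature.

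## I. Introduction

SGFusion, due to Nguyen et al. [1], trains one model per geographical zone and lets similar zones share gradients. The sharing probabilities come from a dendrogram, which is produced by Markov chain Monte Carlo (MCMC) sampling. The training guarantee in [1] starts from a converged dendrogram. The cost of obtaining one is given as $O(Mn^2)$, where $M$ is the number of steps until convergence. Ergodicity makes $M$ finite, but no bound on it is given.

**Challenges.** One move changes the loss by at most $2\Delta$. For small $\Delta$, a single trap therefore cannot delay the chain for long. The entropy of the $n^{\Theta(n)}$ dendrograms also exceeds the whole range of the loss when $\Delta=o(\log n)$, so a barrier in the loss need not be a bottleneck for the chain. Upper bounds are difficult because each zone affects the scores of all its ancestors. This leads to the question: *how small can $M$ be guaranteed to be, and which properties of the data control it?*

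**Contributions.** We measure convergence by the total-variation mixing time from the worst start.

- For large $q\le n$ and $\Delta\ge C\log(q\log n)$, the mixing time can be $\exp(\Omega(q\Delta))$, even if each zone holds only two labels (Theorem 1). This gives $n^{\Omega(\log\log n)}$ steps with $O(\log\log n)$ records per zone, and $n^{\Omega(n)}$ steps with $O(\log n)$ records.
- For all $q$ and $\Delta$, the mixing time is at most $\exp(O(q(1+\Delta)\log^2n))$ (Theorem 2). In its range, the lower bound is therefore tight up to a factor $O(\log^2 n)$ in the exponent.
- Unless NP has randomized subexponential algorithms, no polynomial-time algorithm samples the stationary distribution at diameter $C'\log\log n$, for a large enough constant $C'$ (Theorem 3). This covers the random start used in [1].

## II. Background and Related Work

**The SGFusion sampler.** Let $Z$ be a set of $n\ge3$ zones. Let $d(z,z')$ be the $\ell_p$ distance between their histograms, where $1\le p<\infty$ is fixed. Constants may depend on $p$. Zones with equal histograms have the same *type*. For sets $A,B$, let $d(A,B)$ be the average of $d$ over $A\times B$.

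A *dendrogram* $T$ is a rooted binary tree with leaf set $Z$. We identify each node with its set of leaves, called a *cluster*. The loss is

$$\mathcal L(T)=\sum_{r\text{ internal}}d(L_r,R_r),$$

where $L_r,R_r$ are the children of $r$.

The chain picks a uniform non-root internal node. If its children are $A,B$ and its sibling is $X$, the chain proposes $((A,X),B)$ or $(A,(B,X))$ with equal probability. These are the two transitions that [1] takes from [2], and as in [2] children are unordered. A proposal $T'$ is accepted with probability $\min(1,e^{\mathcal L(T)-\mathcal L(T')})$. The chain is reversible for $\pi(T)\propto e^{-\mathcal L(T)}$, with Dirichlet form

$$\mathcal E(f)=\frac1{2(n-2)}\sum_{\text{neighbors }\{T,T'\}}\min(\pi(T),\pi(T'))\,(f(T)-f(T'))^2 .$$

Let $t_{\rm rel}=\sup_f \operatorname{Var}_\pi(f)/\mathcal E(f)$. Let $t_{\rm mix}$ be the time needed to come within total variation $1/4$ of $\pi$ from every start.

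The moves split into triangles, with $n-2$ through each dendrogram. On a triangle, $\sum_{i<j}\min(\pi_i,\pi_j)(f_i-f_j)^2\le3\sum_i\pi_if_i^2$, as one sees by integrating over the level sets of $\pi$. Hence every eigenvalue is at least $-1/2$, and the standard spectral bounds [3, Ch. 12] give

$$(t_{\rm rel}-1)\ln2\le t_{\rm mix}\le\big\lceil\max(t_{\rm rel},2)\ln(4/\pi_{\min})\big\rceil. \tag{1}$$

Here $\ln(1/\pi_{\min})\le n\Delta+n\ln(2n)$.

**MCMC on trees.** Clauset, Moore and Newman [2] observed fast convergence of these moves for a different target distribution. For the uniform target, Féray and Teyssier [4] proved that Aldous's leaf-moving chain mixes in order $n^2$ steps. The closest lower bound is that of Mossel and Vigoda [5]. For phylogenetic posteriors on five leaves, their mixing time is exponential in the amount of data per leaf. In our setting it can be doubly exponential in that amount. Štefankovič and Vigoda [6] proved rapid mixing of a regrafting chain for abundant data from one tree with short branches. We know of no earlier analysis of the mixing time for the target $\pi$.

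**The loss.** On binary trees, $\mathcal L$ is twice the normalized equidistant minimum evolution score of Moulton, Spillner and Wu [7]. They proved that minimizing it is NP-hard, using distances on many scales. This does not give hardness of sampling at small diameter. They also expressed the loss as the expected length of a random spanning tree, an idea we use in Lemma 2.

**Techniques.** The lower bound is a Peierls-type counting argument [8], and Lemma 2 adapts the random-order proof of the Caro–Wei bound [9]. The upper bound uses the complementary encoding of Jerrum and Sinclair [10]. Lemma 4 uses the dimension count familiar from Beck–Fiala rounding [11].

## III. Sorting and Splitting Dendrograms

**Overview.** For the lower bound, we *sort* the top of a dendrogram by type. This lowers the loss and discards only $O(\log q+\log\log n)$ bits per costly node. For the upper bound, we *split* a dendrogram into two balanced parts at small cost in loss and information. Repeated splitting lets two dendrograms trade their parts.

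### A. Zones with Two Labels

Let $H$ be a simple $h$-regular graph with $h\ge4$. Suppose it has $m$ vertices and $q=hm/2\le n$ edges. The vertices are the labels and the edges are the types. Put $k=n/q$ and $D=hk$, so that $mD=2n$.

Give each type $\lfloor k\rfloor$ or $\lceil k\rceil$ zones; both numbers lie in $[k/2,2k]$. For a scale $a>0$, a zone of type $uv$ has the value $2^{-1/p}a$ in bins $u$ and $v$, and zero elsewhere. With $\gamma=2^{1/p}-1\in(0,1]$, types $e$ and $f$ are at distance

$$a\,\mathbf 1[e\ne f]+\gamma a\,\mathbf 1[e\cap f=\emptyset]. \tag{2}$$

Thus $\Delta=(1+\gamma)a\le2a$.

### B. Sorting a Dendrogram

Fix $0<\epsilon\le1/100$, and put $I=\lceil\log_2 2n\rceil$ and $\eta=\epsilon/I$. Let $T$ be a dendrogram on the instance above.

The *impurity* of a cluster $S$ is the fraction of its zones outside its most frequent type. Its *level* is $\lfloor\log_{1/\eta}|S|\rfloor$. Call $S$ a *jump* if it is the root or its level is below its parent's.

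For $0\le j\le I$, let $U_j$ consist of the clusters that, together with all their ancestors, have impurity greater than $j\eta$. Put

$$c_j=\eta|U_j|+\#\{\text{jumps in }U_j\}.$$

Each $U_j$ contains the root and no leaf, so $1\le c_j\le2n$. Hence some $j<I$ satisfies $c_j\le2c_{j+1}$. Take the least such $j$ and write $U=U_j$.

The maximal clusters outside $U$ are the *pieces*. They partition $Z$, and each has impurity at most $j\eta\le\epsilon$. The *color* of a zone is the majority type of its piece. A zone is *miscolored* if its color differs from its type.

Let $Z_e$ be the set of zones of color $e$. Then $|Z_e|\le 2k/(1-\epsilon)\le3k$. Let $T_e$ be the restriction of $T$ to $Z_e$, whose clusters are the nonempty sets $S\cap Z_e$. Finally, let $d^*$ and $\mathcal L^*=\mathcal L^*(T)$ be the distance and loss obtained by applying (2) to colors instead of types.

**Lemma 1 (Sorting).**

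(a) $\sum_e\mathcal L(T_e)\le\mathcal L(T)-(1-14\epsilon)\mathcal L^*(T)$.

(b) For each integer $y\ge1$, at most $(q/\eta)^{40y}$ dendrograms with $\mathcal L^*\le ay$ produce any given family $(T_e)$.

*Proof.* Call $S\in U$ *steady* if one child is a piece, of color $e$ say, and the other child is in $U$ and has more than half of its zones colored $e$. Call the other members of $U$ *unsteady*.

*Step 1: Few clusters are unsteady.* Every member of $U$ contains at least two colors, since its impurity exceeds $j\eta$. Let $n_i$ count the unsteady clusters with exactly $i$ pieces as children. Those counted by $n_2$ contribute at least $a$ each to $\mathcal L^*$. Those counted by $n_1$ contribute at least $a/2$ each. Since $n_0=n_2-1$, the number $\nu$ of unsteady clusters satisfies

$$\nu\le2\mathcal L^*/a. \tag{3}$$

*Step 2: Proof of (a).* Let $S\in U$ have children $L,R$. Write $L_e=L\cap Z_e$ and $R_e=R\cap Z_e$, and let $w_e=|L_e||R_e|/(|L||R|)$. The sets $L_e,R_e$ are unions of pieces, so

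$$d(L,R)\ge(1-2\epsilon)d^*(L,R)+\sum_{e:\,w_e>0}w_e\,d(L_e,R_e).$$

Each color with $w_e>0$ gives one node of $T_e$, of cost $d(L_e,R_e)\le4\epsilon a$.

A steady cluster gives exactly one such node. Since $d^*(L,R)\ge a(1-w_e)$, it satisfies

$$d(L,R)-d(L_e,R_e)\ge(1-6\epsilon)d^*(L,R).$$

There are $|U|+1$ pieces, so $U$ gives at most $|U|$ nodes in total. The unsteady clusters therefore give at most $\nu$ nodes. By (3), these cost at most $8\epsilon\mathcal L^*$ together. Nodes inside pieces are unchanged and contribute nothing to $\mathcal L^*$. Summing proves (a).

*Step 3: The set $U$ is small.* Assume $\mathcal L^*\le ay$. Each $S\in U_{j+1}$ has $d^*(L,R)\ge a\eta$. Otherwise, random zones of $L$ and $R$ would agree in color with probability above $1-\eta$. Each child would then have a color of share above $1-\eta$, necessarily the same one. The impurity of $S$ would be at most $(j+1)\eta$, a contradiction. Hence $\eta|U_{j+1}|\le y$.

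Partition $U$ into $\nu$ *runs*, each consisting of an unsteady cluster and its consecutive steady ancestors. All pieces added along a run have the majority color of its bottom cluster. So the number of zones of other colors is constant along the run. In a member of $U_{j+1}$, these zones form more than an $\eta$ fraction.

If the bottom has size $s$, the members of $U_{j+1}$ in the run therefore have sizes in $[s,s/\eta]$. They occupy at most two levels. Nested jumps have different levels, so at most two of them are jumps. Thus $c_{j+1}\le y+2\nu\le5y$, and $c_j\le 10y$. It follows that

$$|U|\le10y/\eta,\qquad \#\{\text{jumps in }U\}\le10y.$$

*Step 4: Proof of (b).* Cut each run immediately above each jump. This gives at most $12y$ *segments*. A segment has a bottom $B$, then $\ell\ge0$ steady ancestors, and ends at a top $P$ with $|P|<|B|/\eta$.

Contract each segment to a node and discard the pieces attached above its bottom. The result is a binary tree whose leaves are pieces. The discarded pieces introduce no new color, so the colors below a node of this tree are exactly the colors in its segment. Record:

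1. the contracted tree, with ordered children and with the colors of its leaves;
2. the number $\ell$ for each segment;
3. if $\ell>0$, the color $e$ of the added pieces, and the rank of $B\cap Z_e$ among the depth-$\ell$ descendants of $P\cap Z_e$ in $T_e$, ordered by decreasing size with a fixed rule for ties;
4. for each bottom $B$ and each color $e$ present in both its children, one bit matching the children of $B\cap Z_e$ in $T_e$ with the children of $B$.

The record and the family $(T_e)$ determine $T$ from the root down. Given the set $P$, items 2 and 3 identify a path in $T_e$. Zones of other colors stay together along the segment, so this path gives all its clusters. Items 1 and 4 then give the children of $B$. The tree inside each piece is read from the family.

It remains to count records. Each rank is at most $2/\eta$, because $|B\cap Z_e|>\eta|P|/2$. A color carried by $i$ leaves of the contracted tree needs $i-1$ bits, so there are at most $12y$ bits. The lengths sum to at most $10y/\eta$, which leaves at most $(3/\eta)^{12y}$ choices for them. The number of records is at most

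$$4^{12y}\,q^{25y}\,(2/\eta)^{12y}\,2^{12y}\,(3/\eta)^{12y}\le(q/\eta)^{40y}.\qquad\blacksquare$$

### C. Bounding the Loss by Local Counts

**Lemma 2.** Let $d'$ be a symmetric $\{0,1\}$-valued function on pairs of zones, with zero diagonal and loss $\mathcal L'$. Put $N(z)=\{z':d'(z,z')=0\}$. For $1\le\Lambda\le\infty$, let $S(z)$ be the largest cluster of $T$ that contains $z$ and has size at most $\Lambda$. Then

$$\mathcal L'(T)+1\ge\sum_z\frac{1-|N(z)|/\Lambda}{|N(z)\cap S(z)|}.$$

*Proof.* Order the zones uniformly at random. At each internal node, compare the first zones of the two children. The later one *loses* and pays its $d'$-distance to the earlier one. The expected total payment is $\mathcal L'(T)$.

With probability $1/|N(z)\cap S(z)|$, the zone $z$ is first in $N(z)\cap S(z)$. It then pays $1$, unless it is first overall or loses to a member of $N(z)\setminus S(z)$. The first exception has probability $1/n$.

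For the second, fix $z'\notin S(z)$. Let $A'$ be the smallest cluster containing $z$ and $z'$, and let $A$ be its child containing $z$. Then $z$ loses to $z'$ with probability $1/(|A||A'|)\le1/(|S(z)|\Lambda)$. Sum over $z'\in N(z)$, use $|S(z)|\ge|N(z)\cap S(z)|$, and sum over $z$. $\blacksquare$

### D. Splitting a Dendrogram

In this subsection and the next, the instance is arbitrary. It has at most $q$ types, and $\Delta\ge1$ is an upper bound on its distances.

A *pattern* is a binary tree with ordered children whose leaves are labeled by types. Two patterns are *adjacent* if they come from equal or neighboring dendrograms. We write $|t|$ for the number of leaves of a pattern $t$.

**Lemma 3 (Splitting).** To each pattern $t$ with $2\le|t|\le n$ one can assign a random sequence $t=t_0,\dots,t_\ell$, with $\ell<n$ and consecutive terms adjacent, such that:

(a) $\mathcal L(t_i)\le\mathcal L(t)+12\Delta\ln n$ for all $i$;

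(b) both root subtrees of $t_\ell$ have at most $\frac{15}{16}|t|$ leaves;

(c) for every pattern $s$, $\ \sum_t\Pr[s\text{ occurs in the sequence of }t]\le n^7$.

*Proof.* Follow the larger child from the root, going left on ties, down to a node with two leaves $A_0,B_0$. Let $X_1,\dots,X_\ell$ be the subtrees hanging off this path, from the bottom up. Put $N_i=2+|X_1|+\dots+|X_i|$ and $\sigma_i=|X_i|/N_i$. Then $\sigma_i\le1/2$ and $\sum_i\sigma_i\le\ln n$.

In $t_{i-1}$, the node $(A_{i-1},B_{i-1})$ has sibling $X_i$. One move attaches $X_i$ to $A_{i-1}$ or to $B_{i-1}$, on the side on which $X_i$ hung before. This gives $(A_i,B_i)$ and $t_i$. With $\alpha=|A_{i-1}|/N_{i-1}$, choose $A_{i-1}$ with probability

$$(1-\sigma_i)\alpha+\sigma_i/2. \tag{4}$$

This is a Pólya urn with a small push toward balance. We first show that (a) and (b) hold together with probability at least $n^{-3}$.

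*The loss.* At step $i$, the quantity $\mathcal L(t_i)-d(A_i,B_i)$ changes by

$$\xi_i=d(X_i,\text{chosen side})-d(X_i,A_{i-1}\cup B_{i-1}).$$

The two possible values differ by at most $\Delta$. Their mean under the weights $(\alpha,1-\alpha)$ is zero. Under (4), their conditional mean $\bar\xi_i$ is therefore at most $\Delta\sigma_i/2$.

Let $u_0=4\ln n+6$ and $u_i=u_{i-1}-(\xi_i-\bar\xi_i)/\Delta$, frozen once it falls below $1$. This is a martingale with values in $[0,u_0+n]$. If it is never frozen, then

$$\mathcal L(t_i)\le\mathcal L(t)+\Delta\left(u_0+\tfrac12\ln n\right)$$

for all $i$, which implies (a).

*The balance.* Let $x_i=(|A_i|-|B_i|)/N_i$. Then $x_i=(1-\sigma_i)x_{i-1}\pm\sigma_i$, and the sign has mean $(1-\sigma_i)x_{i-1}$. Hence

$$\mathbb E[x_i^2\mid\text{past}]=(1-3\sigma_i^2+2\sigma_i^3)x_{i-1}^2+\sigma_i^2 .$$

So $v_i=x_i^2-\frac12$ satisfies $\mathbb E[v_i\mid\text{past}]\le(1-2\sigma_i^2)v_{i-1}$.

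The two possible values of $v_i$ differ by at most $4\sigma_i$, and those of $u_i$ by at most $1$. Their conditional covariance is thus at most $\sigma_i$, which gives

$$\mathbb E[u_iv_i]\le(1-2\sigma_i^2)\,\mathbb E[u_{i-1}v_{i-1}]+\sigma_i.$$

Since $v_0<0$, we get $\mathbb E[u_\ell v_\ell]\le\ln n$.

Let $G=\{v_\ell\le1/4\}$. On $G$ we have $|x_\ell|<7/8$, which gives (b). From $v_\ell\ge\frac14-\frac34\mathbf 1_G$ we obtain

$$\mathbb E[u_\ell\mathbf 1_G]\ge(u_0-4\ln n)/3=2.$$

Frozen outcomes contribute at most $1$. So $G$ occurs without freezing with probability at least $1/(u_0+n)\ge n^{-3}$. Define the sequence by conditioning on this event.

*Proof of (c).* The ratio of (4) to $\alpha$ is at most $1+|X_i|/|A_{i-1}|$, and the same holds for the other side. These factors telescope. After conditioning, any initial sequence of choices therefore has at most $n^5$ times its probability under the plain weights $(\alpha,1-\alpha)$.

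Given $s=t_i$, there are at most $n^2$ choices for the leaves $A_0,B_0$ in $s$. They determine $A_i$, $B_i$, and the list of subtrees attached to each. The pattern $t$ and its first $i$ choices are then determined by an interleaving of the two lists.

The plain probabilities of these interleavings sum to at most $1$. Indeed, they are distinct outcomes of one process, which picks a side in proportion to its current size and takes the next subtree from that list, aborting if none remains. This proves (c). $\blacksquare$

### E. Exchanging Parts with Fixed Type Counts

Let $V,V'$ be disjoint sets of leaves with the same type counts. Call $Y\subseteq V\cup V'$ *valid* if it has those counts too. Let $\mathcal Q_0=\{V,V'\},\mathcal Q_1,\dots,\mathcal Q_\lambda$ be successively finer partitions, ending in singletons. Their members are *cells*. A set $Y$ *cuts* a cell if the cell meets both $Y$ and its complement.

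**Lemma 4.** There is a sequence of valid sets from $V$ to $V'$ in which each step exchanges two leaves of the same type and each set cuts at most $(q+1)\lambda$ cells.

*Proof.* Let $P_j$ be the polytope of vectors in $[0,1]^{V\cup V'}$ that are constant on each cell of $\mathcal Q_j$ and have the prescribed sum on each type. A cell is *settled* on a face if it has value $0$ throughout the face, or value $1$ throughout. There are at most $q$ equations, so an edge of $P_j$ leaves at most $q+1$ cells of $\mathcal Q_j$ unsettled.

We claim that $P_j$ has an edge walk from $\mathbf 1_V$ to $\mathbf 1_{V'}$ in which each edge leaves at most $q+1$ cells of $\mathcal Q_i$ unsettled, for every $i\le j$. This holds for $P_0$, which is a segment.

Given the walk in $P_j$, replace each vertex $x$ by a vertex $\hat x$ of the face of $P_{j+1}$ that fixes the integral coordinates of $x$. The two endpoints do not change. For an edge $xx'$, consider the face of $P_{j+1}$ that fixes the coordinates where $x=x'\in\{0,1\}$. It contains $\hat x$ and $\hat x'$, and we join them along its edges. Cells settled on $xx'$ stay settled, which proves the claim.

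Finally, $P_\lambda$ is a product of hypersimplices, one per type. Its vertices are the valid sets, and its edges are the required exchanges. Every cut cell is unsettled and lies in some $\mathcal Q_i$ with $i<\lambda$. $\blacksquare$

## IV. Theoretical Guarantees

### A. Convergence Analysis

We first show that, on the instance of Section III-A, a sample from $\pi$ encodes an almost minimum vertex cover of $H$. We use the following parameters.

**Assumption 1.** $0<\delta\le10^{-3}$, $\ h\ge6\delta^{-5}$, $\ \epsilon=\gamma\delta/(100h)$, and $q\ge1/\epsilon$.

**Assumption 2.** $a\ge100\,\epsilon^{-1}\ln(q/\eta)$.

Note that $\gamma\delta m=200\epsilon q$. For a cluster $S$, let $n_S(v)$ count its zones whose type contains the label $v$. Define

$$F(T)=\{v:\ n_S(v)\ge2\delta D\text{ for some cluster }S\text{ with }|S|\le D/\delta\}.$$

Let $W$ be a vertex cover of $H$, and assign each edge to one of its ends in $W$. Define a dendrogram $\Phi_W(T)$ as follows. For each $v\in W$, join the nonempty trees $T_e$ assigned to $v$ into a *star tree*. Then join the star trees. In both stages, add trees one at a time in a fixed order. Let $\mathcal S_W$ be the image of $\Phi_W$.

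Call $T$ *bad* if $|F(T)|>|W|+11\delta m$, or if more than $42\delta q$ edges have no end in $F(T)$.

**Proposition 1.** Under Assumptions 1 and 2, $\ \pi(\text{bad})\le e^{-\epsilon aq}\,\pi(\mathcal S_W)$.

*Proof.* Put $y_0=q+\gamma|W|+200\epsilon q\le2q$.

*Step 1: A colored loss of at least $ay_0$ is unlikely.* The map $\Phi_W$ makes fewer than $q$ joins. Each costs at most its $d^*$-value plus $4\epsilon a$. The $d^*$-value is $a$ within a star tree, and at most $(1+\gamma)a$ for the fewer than $|W|$ other joins. By Lemma 1(a),

$$\mathcal L(\Phi_W(T))-\mathcal L(T)\le a(y_0-196\epsilon q)-(1-14\epsilon)\mathcal L^*(T).$$

The family $(T_e)$ is determined by $\Phi_W(T)$, the set of colors that occur, and one bit per join. By Lemma 1(b) and Assumption 2, each image has at most $4^q(q/\eta)^{40y}\le e^{\epsilon a(q+y)}$ preimages with $\lceil\mathcal L^*/a\rceil=y$. For an integer $y\ge y_0$, this gives

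$$
\begin{aligned}
\frac{\pi(\lceil\mathcal L^*/a\rceil=y)}{\pi(\mathcal S_W)}
&\le\exp\big(a[\,15\epsilon y-(y-y_0)+1-195\epsilon q\,]\big)\\
&\le\exp\big(-a[\,(y-y_0)/2+160\epsilon q\,]\big).
\end{aligned}
$$

Summing over $y$ yields $\pi(\mathcal L^*\ge ay_0)\le e^{-\epsilon aq}\pi(\mathcal S_W)$. It remains to show that a dendrogram with $\mathcal L^*<ay_0$ is not bad.

*Step 2: Local counts.* Write $\mathcal L^*=a\mathcal L_1+\gamma a\mathcal L_2$ according to (2). At most $\epsilon n$ zones are miscolored, so at most $2\epsilon q$ colors are absent. Lemma 2 with $\Lambda=\infty$ gives $\mathcal L_1\ge q-2\epsilon q-1$. Hence $\mathcal L_2+1\le|W|+2\delta m$.

Now apply Lemma 2 to $\mathcal L_2$ with $\Lambda=D/\delta$. Here $N(z)$ consists of the zones whose color shares a label with the color of $z$, so $|N(z)|\le6D$. Writing $\Sigma=\sum_z1/|N(z)\cap S(z)|$, we obtain

$$(1-6\delta)\Sigma\le|W|+2\delta m. \tag{5}$$

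In particular, $\Sigma\le2m$. Call the clusters $S(z)$ *blocks*. Pieces have at most $3k$ zones, so blocks are unions of pieces. Let $n_S^*(v)$ be the analogue of $n_S(v)$ for colors. In each block, $n_S(v)\ge(1-\epsilon)n_S^*(v)$.

*Step 3: Few edges are uncovered.* Suppose $b$ edges have no end in $F(T)$. At least $bk/2-\epsilon n$ zones have one of these edges as their color. Each such zone has $|N(z)\cap S(z)|\le5\delta D$. Thus $bk/2-\epsilon n\le10\delta Dm=20\delta n$, and $b\le42\delta q$.

*Step 4: The set $F(T)$ is small.* Let $F^*$ consist of the labels $v$ with $n_S^*(v)\ge\delta D$ in some block $S$. Fix one such block for each $v\in F^*$.

At most $2\delta^{-3}$ labels $u$ have $n_S^*(u)\ge\delta^2D$. Since $H$ is simple, the colors $uv$ for these $u$ account for at most $6k\delta^{-3}\le\delta^2D$ zones. At least $(1-\delta)n_S^*(v)$ other zones of $S$ have $v$ in their color. Each of them has $|N(z)\cap S|\le(1+\delta)n_S^*(v)$, so together they contribute at least $1-2\delta$ to $\Sigma$.

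No zone is used for two labels, because its other label has count below $\delta^2D$ in its block. By (5) and $|F^*|\le m$, we get $|F^*|\le|W|+10\delta m$.

Each label in $F(T)\setminus F^*$ belongs to the types of at least $\delta D$ miscolored zones. There are at most $2\epsilon n/(\delta D)\le\delta m$ such labels. Hence $|F(T)|\le|W|+11\delta m$. $\blacksquare$

A bipartite expander has two minimum covers, and no almost minimum cover lies partway between them. This gives the bottleneck.

**Theorem 1.** There are constants $c,C>0$ with the following property. For all $n\ge q\ge C$ and $\Delta\ge C\ln(q\ln n)$, there is an instance with $n$ zones, at most $q$ types and diameter $\Delta$ such that

$$t_{\rm mix}\ge e^{cq\Delta}.$$

Each histogram has $O(q)$ bins, two of which are nonzero.

*Proof.* Take $\delta=10^{-3}$, $h=6\cdot10^{15}$ and $m'=\lfloor q/h\rfloor$. By Friedman's theorem [12], for all large $m'$ there is a simple $h$-regular graph on $m'$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt h$.

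Let $H$ be its bipartite double cover, with sides $W_1,W_2$ and $hm'$ edges. By the expander mixing lemma, any $X\subseteq W_1$ and $Y\subseteq W_2$ are joined by at least $h|X||Y|/m'-2\sqrt h\,m'$ edges. Use the instance of Section III-A with $a=\Delta/(1+\gamma)$. It has $hm'\in[q/2,q]$ types, and Assumptions 1 and 2 hold when $C$ is large.

The covers $W_1$ and $W_2$ have equal size, so they define the same set $\mathcal B$ of bad dendrograms. Put

$$\mathcal A_i=\{T:|F(T)\cap W_i|\ge0.9m'\}.$$

We first check that $\mathcal S_{W_i}\subseteq\mathcal A_i$. The star tree of $v\in W_i$ has at most $3D$ zones. At least $D/2$ zones have $v$ in their type, and the star tree contains all of them that are not miscolored. So $v\in F(\Phi_{W_i}(T))$ unless at least $D/4$ of them are miscolored. This happens for at most $4\epsilon n/D=4\epsilon m'$ labels of $W_i$.

Proposition 1 now gives $\pi(\mathcal B)\le\theta\,\pi(\mathcal A_i)$ for both $i$, where $\theta=e^{-\epsilon ahm'}\le1/2$. Outside $\mathcal B$ we have $|F(T)|\le1.022m'$. Hence $\mathcal A_1\cap\mathcal A_2\subseteq\mathcal B$, and $\pi(\mathcal A_1^c)\ge\pi(\mathcal A_2)/2$.

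A move destroys one cluster, and one cluster puts at most $\delta^{-2}$ labels into $F(T)$. Suppose $T\in\mathcal A_1\setminus\mathcal B$ has a neighbor outside $\mathcal A_1$. For large $m'$, we then have

$$|W_1\setminus F(T)|\ge0.09m',\qquad|W_2\setminus F(T)|\ge0.87m'.$$

At least $0.07hm'$ edges are then uncovered, which contradicts $T\notin\mathcal B$.

So every move out of $\mathcal A_1$ starts in $\mathcal B$. For $f=\mathbf 1_{\mathcal A_1}$, this gives $\mathcal E(f)\le\pi(\mathcal B)$, while $\operatorname{Var}_\pi f\ge\frac14\min_i\pi(\mathcal A_i)$. Therefore $t_{\rm rel}\ge1/(4\theta)$, and (1) completes the proof. $\blacksquare$

The next theorem shows that no instance is much worse.

**Theorem 2.** For every instance with $n$ zones, at most $q$ types and diameter at most $\Delta$,

$$t_{\rm mix}\le\exp\big(O(q(1+\Delta)\ln^2n)\big).$$

*Proof.* We may assume $\Delta\ge1$. By (1), it suffices to bound $t_{\rm rel}$. Let $\bar f$ be the average of $f$ over all type-preserving permutations of the zones. These permutations preserve $\pi$ and the chain, so

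$$\operatorname{Var}f=\operatorname{Var}\bar f+\|f-\bar f\|_\pi^2,\qquad\mathcal E(\bar f)\le\mathcal E(f).$$

*Step 1: Permuting equal zones.* Let $\tau$ transpose two zones of the same type. Group dendrograms by their restriction to the other zones. Each group has at most $4n^2$ members. It is connected by moves, since the two zones can be moved to the top.

Deleting a leaf removes one node. It changes the score of each higher ancestor by at most $\Delta/i$, where $i$ is the size of the child containing the leaf. These sizes are distinct, so losses within a group differ by $O(\Delta\ln n)$.

Joining $T$ to $\tau T$ within its group and applying Cauchy–Schwarz gives $\|f-f\circ\tau\|_\pi^2\le n^{O(\Delta)}\mathcal E(f)$. Every type-preserving permutation is a product of at most $n$ such transpositions. Hence $\|f-\bar f\|_\pi^2\le n^{O(\Delta)}\mathcal E(f)$.

We may now assume that $f=\bar f$, so $f$ is a function of patterns. Order the children of a sample from $\pi$ at random. Its pattern has law $\mu(t)\propto e^{-\mathcal L(t)}$ on the patterns with the given type counts, because all of them have the same number of labelings.

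*Step 2: A path between pairs.* Given two such patterns $t,t'$, we construct a random path from $(t,t')$ to $(t',t)$.

Apply Lemma 3 to each pattern, then to the two resulting root subtrees, and so on, independently. This gives two binary hierarchies of cells, of depth at most $\lambda=\lceil\log_{16/15}n\rceil$. Each cell carries a pattern, and each nonsingleton cell carries a splitting sequence. Put $g=(q+3)\lambda$.

Take the sequence of valid sets from Lemma 4 and remove its loops. Each set is a union of at most $g+2$ of the fewer than $4n$ cells. The sequence therefore has length $n^{O(g)}$.

For a set $Y$ in this sequence, call the cells that it cuts *open*. Join the patterns of the maximal unopened cells inside $Y$ into one pattern $s$. Join the remaining ones into $s'$. To pass to the next set $Y'$:

1. Open the unopened proper ancestors of the two exchanged leaves, from the top down, by running their splitting sequences in place.
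2. Exchange the two leaves. They have the same type, so neither pattern changes.
3. Close the open cells not cut by $Y'$, from the bottom up. To close a cell, rearrange the joins so that its children are siblings in the right order, then run its sequence backward.

Each passage takes polynomially many steps between adjacent patterns. The whole path has length at most $\ell_0=n^{O(g)}$.

At any time, at most $g$ cells are open or being split, and there are at most $g$ joins. By Lemma 3(a), every pair $(s,s')$ on the path satisfies

$$\mathcal L(s)+\mathcal L(s')\le\mathcal L(t)+\mathcal L(t')+13g\Delta\ln n. \tag{6}$$

*Step 3: Congestion.* We claim that for every $(s,s')$,

$$\sum_{t,t'}\Pr[\text{the path of }(t,t')\text{ visits }(s,s')]\le n^{O(g)}. \tag{7}$$

Describe a visit by the shapes of the open parts of the two hierarchies, the node of $s$ or $s'$ holding each maximal unopened cell, and the cell being split, if any. There are $n^{O(g)}$ descriptions. Together with $(s,s')$, a description prescribes the pattern of each maximal unopened cell. For the cell being split, it prescribes one term of the splitting sequence instead.

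Fix a description. For a position $\omega$ in the described hierarchies, let $b_\omega$ be the sum, over all patterns at $\omega$, of the probability that their recursive splitting meets the prescriptions at and below $\omega$. Then $b_\omega=1$ for a prescribed pattern, and $b_\omega\le n^7$ for the cell being split. For an open position with children $\omega',\omega''$, independence and Lemma 3(c) give

$$b_\omega\le n^7\,b_{\omega'}b_{\omega''}.$$

The product over the two roots is at most $n^{7g}$, which proves (7).

*Step 4: The variance.* Let $\Gamma(T)$ be the sum of $(f(T)-f(T'))^2$ over neighbors $T'$ with $\mathcal L(T')\le\mathcal L(T)$. It depends only on the pattern of $T$, and $\mathbb E_\mu\Gamma\le4n\,\mathcal E(f)$.

Across one step of a path, the squared change in $f$ is at most the value of $\Gamma$ at one of the two ends. Hence

$$(f(t)-f(t'))^2\le\ell_0^2\sum_{(s,s')\text{ visited}}\Gamma(s).$$

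Take expectations, multiply by $\mu(t)\mu(t')$, and sum. By (6) and (7),

$$\operatorname{Var}f\le\ell_0^2\,n^{13g\Delta}\,n^{O(g)}\,\mathbb E_\mu\Gamma\le n^{O(g\Delta)}\mathcal E(f).$$

Since $g=O(q\ln n)$, the theorem follows. $\blacksquare$

### B. Complexity Analysis

**The number of steps.** For large $n$ and $\Delta\ge2C\ln\ln n$, Theorem 1 applies with $q=\min(n,\lfloor e^{\Delta/(2C)}\rfloor)$. Rounding the scale up makes the histograms integral, with $O(\Delta)$ records per zone.

- With $O(\log\log n)$ records per zone, the mixing time can be $n^{\Omega(\log\log n)}$.
- With $O(\log n)$ records per zone, it can be $n^{\Omega(n)}$. The chain is then asymptotically slower than exact sampling by dynamic programming over subsets [13], which takes $3^n\operatorname{poly}(n)$ arithmetic operations.

On the other side, Theorem 2 gives quasi-polynomial mixing whenever $q$ and $\Delta$ are polylogarithmic in $n$.

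**Distinct histograms.** Privacy noise can make all histograms different. Suppose there are $K$ bins, and put $\rho=3n^{-1/(K+1)}$. Round the histograms to a maximal $\rho\Delta$-separated subset. By the volume bound, this subset has at most $n^{K/(K+1)}$ points. Each loss changes by at most $2\rho\Delta n$, so $t_{\rm rel}$ changes by a factor of at most $e^{8\rho\Delta n}$. Theorem 2 and (1) give, for every instance,

$$\ln t_{\rm mix}=O\big((1+\Delta)\,n^{K/(K+1)}\ln^2n\big).$$

**Other samplers.** Proposition 1 is a statement about $\pi$ alone. It therefore also limits other moves, initializations and cooling schedules.

**Theorem 3.** Suppose that for every constant $C'$, some randomized polynomial-time algorithm samples within total variation $1/4$ of $\pi$ on all integer histograms with $\Delta\le C'\ln\ln n$. Then for every $\kappa>0$, every problem in NP has a bounded-error randomized algorithm running in time $\exp(O(N^\kappa))$ on inputs of size $N$.

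*Proof.* For some $\zeta>0$, approximating minimum vertex cover on cubic graphs within $1+\zeta$ is NP-hard [14]. Let $G$ be a large cubic graph with $N$ vertices and minimum cover size $\tau\ge N/2$. Put $\delta=\min(10^{-3},\zeta/300)$ and $b=\lceil2\delta^{-5}\rceil$.

Form $H$ by replacing each vertex with $b$ copies and each edge with a complete bipartite graph. Let $W$ consist of all copies of the vertices in a minimum cover. Take $n=\lceil\exp(N^\kappa)\rceil$. Assumptions 1 and 2 then hold for integer histograms with $a=O(\ln N)=O_\kappa(\ln\ln n)$.

By Proposition 1, the sampled dendrogram $T$ is not bad with probability at least $2/3$. Assume this happens. Choose a random copy of each vertex of $G$, and keep the vertices whose copy lies in $F(T)$. Add one end of each edge that remains uncovered. The resulting cover has expected size at most $\tau+11\delta N+63\delta N$.

By Markov's inequality applied to the excess over $\tau$, the size is at most $\tau+148\delta N\le(1+\zeta)\tau$ with probability at least $1/2$. Repetition gives a bounded-error algorithm running in time $\exp(O(N^\kappa))$. Since $\kappa$ is arbitrary, polynomial reductions extend this to all of NP. $\blacksquare$

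## V. Discussion

The results are asymptotic and the constants are very large. They do not conflict with the convergence reported in [1] for at most 32 zones. They concern convergence in distribution, rather than the time to find one dendrogram of low loss. The unconditional lower bound uses the worst start; for a random start we have only the conditional Theorem 3.

Normalized histograms have $\Delta\le2$. The lower bounds apply to them only if the loss is multiplied by an inverse temperature of at least a large constant times $\log\log n$. Whether the chain mixes in polynomial time on all instances of bounded diameter remains open. It is also open whether the factor $\ln^2n$ in Theorem 2 can be reduced enough to give polynomial mixing for fixed $q$ and $\Delta$.

## VI. Conclusions

This paper bounded the number of steps taken by the SGFusion dendrogram sampler. For large $q\le n$ and $\Delta\ge C\ln(q\ln n)$, the logarithm of the worst-case mixing time lies between $cq\Delta$ and $O(q\Delta\ln^2n)$. The preprocessing bound $O(Mn^2)$ therefore cannot be turned into a polynomial worst-case mixing guarantee, even for count histograms with two labels and $O(\log\log n)$ records per zone.
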